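\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\mov}{\mathit{mov}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\cyc}{\mathit{cyc}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\rot}{\mathit{rot}}

\title{3-Periodic Merging in Time $(5+o(1))\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study comparator networks that merge two sorted sequences, given in the odd
and the even ones of $N$ registers, by repeating the same $p$ stages. The
fastest known networks of this kind are due to Piotr\'ow. They work in time
$6\log N$ for $p=3$ and $\frac{2p}{p-2}\log N+O(1)$ for larger constant $p$.
We lower the leading constant for every fixed $p\ge3$. For all $N$ we construct
networks of standard comparators that merge in time
$\frac{2p-1}{p-2}\log N+o(\log N)$, which is $(5+o(1))\log N$ for period~3.
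A second construction uses also non-standard comparators, and its output is
read after a prescribed stage. For every $p\ge5$ and infinitely many $N$ it
merges in time at most $\frac{p}{p-4}\log N+2$. In that setting a constant
period therefore suffices to come within a factor $1+\varepsilon$ of the
optimal non-periodic time.
\end{abstract}

\section{Introduction}

Merging is one of the few tasks for which the depth of comparator networks is
well understood. Batcher's networks \cite{b} merge two sorted sequences of
length $N/2$ in $\lceil\log N\rceil$ stages (logarithms are binary). At least
$\log N-1$ stages are needed, because an item has more than $N/2$ possible
destinations and can reach at most $2^t$ registers in $t$ stages. Much less is
known when the network has to repeat a constant number of stages, so that each
register is wired to a constant number of others.

A \emph{comparator} $[i:j]$ puts the smaller of the items held in registers $i$
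and $j$ into $i$, and the larger one into $j$. It is \emph{standard} if $i<j$.
A \emph{stage} is a set of comparators with no register in common. A network is
a sequence of stages, and its \emph{running time} is their number. The network
is \emph{$p$-periodic} if any two stages at distance $p$ are equal. We then
list only the first $p$ stages and call one run through them a \emph{pass}. As
in \cite{p3,pp}, the network \emph{merges} if it sorts every \emph{2-sorted}
input, that is, every input in which both the odd and the even registers hold
sorted sequences.

Sorting networks of period $\log N$ were found by Dowd et al.\ \cite{dpsr} and
by Canfield and Williamson \cite{cw}. Kuty{\l}owski et al.\ \cite{klow} showed
how to make the period of a sorting network constant at the cost of a
logarithmic factor in time. For merging, a constant factor is enough:
Kuty{\l}owski, Lory\'s and Oesterdiekhoff \cite{klo} achieved time $12\log N$
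with period~3. Piotr\'ow \cite{p3} reduced this to $6\log N$ and asked whether
his running time is optimal. In \cite{pp} he extended the construction to
$p\ge4$, with time $\frac{2p}{p-2}\log N+p\frac{p-8}{p-2}$. As far as we know,
these bounds have not been improved. All of their leading constants exceed~2.

In this paper we answer Piotr\'ow's question in the negative. For every fixed
$p\ge3$ we merge with standard comparators in time
$\frac{2p-1}{p-2}\log N+o(\log N)$ (Theorem~\ref{main}). The leading constant
drops from 6 to 5 for period~3, and from 4 to 3.5 for period~4. The gain is
asymptotic, and we claim none for small $N$. We also show that the constant 2
is no barrier if non-standard comparators are allowed. With them, time
$\frac{p}{p-4}\log N+2$ is possible for $p\ge5$ and infinitely many $N$
(Theorem~\ref{second}). These networks, unlike the first ones, do not leave a
sorted sequence at rest, so they must be stopped at the right stage.

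The first construction builds on \cite{p3,pp}. From there we take the matrix of
registers, the operations $\mov$, $\dec$ and $\cyc$, their pipelined schedule,
and the analysis by sorted columns. Time $5\log N$ is already proved in
\cite{p3} for a special class of inputs, called balanced, by describing each
pair of columns with one number. We show that such a description is exact for
all 2-sorted inputs. We then add a sparse set of comparators with which all
inputs finish almost as early as the balanced ones. The second construction
starts from Stone's implementation \cite{st} of the bitonic merger on the
perfect shuffle. Here the shuffle itself has to be carried out by comparators.

\section{Periodic merging networks}

Fix $p\ge3$; constants hidden in $O(\cdot)$ may depend on it. For $N$ registers
let
\begin{gather*}
k=\max(5,\lceil\log N\rceil),\qquad \lambda=\lfloor\log k\rfloor+1,\qquad
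D=\lceil k^{2/3}\rceil,\\
\Gamma=\{D\}\cup\{D+2^a:0\le a<\lambda\},\qquad
w=9|\Gamma|+\lceil k^{1/6}\rceil,\\
G=\Big\lceil\frac{k}{p(p-2)}\Big\rceil+\Big\lceil\frac{2|\Gamma|k}{w}\Big\rceil .
\end{gather*}
Note that $G\le k/3+2k/9+2\le k$. The members of $\Gamma$ will serve as gaps,
much as in Shellsort (see \cite{k}). We begin by choosing places for them.

\begin{fact}\label{links}
There is a family of pairwise disjoint pairs $(i,i+\gamma)$ of numbers from
$\{1,\ldots,G\}$, with $\gamma\in\Gamma$, called \emph{links}, such that
\begin{itemize}
\item[(i)] for each $\gamma\in\Gamma$, among any $2w$ consecutive integers in
$[1,G-\gamma]$ there is an $i$ for which $(i,i+\gamma)$ is a link;
\item[(ii)] at least $k/(p(p-2))$ of the numbers $1,\ldots,G$ are in no link.
\end{itemize}
\end{fact}
\begin{proof}
For each $\gamma\in\Gamma$ and each integer $v\ge0$ with $(v+1)w\le G-\gamma$
we greedily choose one link $(i,i+\gamma)$ with $vw<i\le(v+1)w$. Any $w$
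consecutive integers contain at most two left ends and two right ends of links
with a given gap. So at most $8|\Gamma|<w$ candidates $i$ are excluded by
earlier choices. Part (i) is clear. Part (ii) holds because the links have at
most $2|\Gamma|G/w\le2|\Gamma|k/w$ ends. \qed
\end{proof}

Now form a line of $G$ \emph{blocks}. Block $i$ is \emph{linked} and consists
of two \emph{cells} if $i$ is in a link. Otherwise it is \emph{plain} and
consists of $p$ cells. Number all cells $1,\ldots,K$ from left to right; thus
$K\le pG$.

The registers are arranged in a matrix with $2K$ columns: register $2K\rho+t$,
$1\le t\le2K$, is in row $\rho$ and column $t$. Put $t^*=2K+1-t$. Cell $j$
stands for the two columns $j$ and $j^*$. For $t\ne t'$ let
\[ S(t,t',h)=\{[2K\rho+t:2K(\rho+h)+t']:\rho\in\mathbb Z\}. \]
For cells $i<j$ and $h\ge0$ we define three operations, each a set of standard
comparators:
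\begin{gather*}
\mov(i,j)=S(i,j,0)\cup S(j^*,i^*,0),\\
\dec(j,h)=S(j,j^*,h),\qquad \cyc=S(2K,1,1).
\end{gather*}
They use the cells $\{i,j\}$, $\{j\}$ and $\{1\}$, respectively. An operation
$\mov(j,j+1)$ is called a \emph{step}.

\begin{definition}\label{defA}
The $p$ stages of the network $A^p_N$ are filled as follows.
\begin{enumerate}
\item Stage 1 contains $\cyc$, $\dec(K,0)$ and all steps between cells of
different blocks.
\item In a block of $b$ cells, $b\in\{2,p\}$, the step between its
$(b-s+1)$-th and $(b-s+2)$-th cell belongs to stage $s$, for $s=2,\ldots,b$.
\item For each link $(i,i')$, stage 3 contains the operation $\mov$ between the
first cells of blocks $i$ and $i'$. This operation is also called a link.
\item Regard $\cyc$ as the step to the left of cell 1, and $\dec(K,0)$ as the
step to the right of cell $K$, for the purpose of this rule only. A cell of a
plain block has its right step in some stage $s$ and its left step in stage
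$s+1$, modulo $p$. Its \emph{slots} are the stages $s+2,\ldots,s+p-1$, modulo
$p$ and in this order. List the slots of all such cells, going through the
cells from left to right. For $i=1,\ldots,k$, if the $i$-th slot belongs to
cell $j$, put $\dec(j,2^{k-i})$ into it. This operation is the $i$-th
\emph{halving}.
\end{enumerate}
Comparators with an end outside $\{1,\ldots,N\}$ are omitted.
\end{definition}

A plain block has $p(p-2)$ slots, so there are enough slots by
Fact~\ref{links}(ii). No cell is used twice in one stage.

\begin{theorem}\label{main}
For every fixed $p\ge3$ and every $N\ge4$, the $p$-periodic network $A^p_N$
consists of standard comparators and merges two sorted sequences given in odd
and even registers in time at most
\[ \frac{2p-1}{p-2}\log N+O\big((\log N)^{5/6}(\log\log N)^2\big). \]
In particular, $A^3_N$ merges in time at most $(5+o(1))\log N$.
\end{theorem}

The idea for $p=3$ is this. The halvings need about $5k$ stages to level all
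columns up to one row. Without links, the analysis of \cite{p3} spends about
$k$ more stages on sorting that row. The links are placed where they cannot
disturb the halvings, and they let almost all of this sorting take place while
the halvings are still at work.

For the second construction let $p\ge5$, $q=p-4$, $\ell\ge2$, $\kappa=\ell q$,
$n=2^\kappa$ and $N=2n$. Here we number the registers from 0. We write $(e,u)$
for register $en+u$, where $e\in\{0,1\}$ and $0\le u<n$. The number $u$ is
identified with its binary word $u_1\ldots u_\kappa$, most significant bit
first. Let $\rev(u)$ be the reversal of a word $u$, let $\rot(u)$ be its cyclic
shift by $q$ places to the left, let $\bar u$ be its complement, and let $u'$
be $u$ with the last bit flipped. For words $v$ of length $\kappa-1$ put
$\varphi(v0)=\rev(v)0$ and $\varphi(v1)=\rev(\bar v)1$.

\begin{definition}\label{defC}
The network $C^p_\ell$ repeats the following stages, where $e$ and $u$ take all
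possible values:
\begin{align*}
U_1&=\{[(1,u):(0,\varphi(u))]\},\\
U_2&=\{[(1,u):(0,u')]\},\\
U_3&=\{[(0,u):(1,\rev(u))]\},\\
U_{3+j}&=\{[(e,u):(e,u+2^{\kappa-j})]:u_j=0\},\qquad j=1,\ldots,q,\\
U_p&=\{[(1,u):(0,\rev(\rot(u)))]\}.
\end{align*}
\end{definition}

\begin{theorem}\label{second}
Let $p\ge5$, $\ell\ge2$ and $N=2^{\ell(p-4)+1}$. The $p$-periodic network
$C^p_\ell$, which contains non-standard comparators, merges two sorted
sequences given in odd and even registers when it is stopped after
$p\ell+3\le\frac{p}{p-4}\log N+2$ stages.
\end{theorem}

This leading constant is smaller than that of Theorem~\ref{main} for $p\ge7$.
It is smaller than 2 for $p\ge9$, and it tends to the optimal value~1.

\section{Proof of Theorem \ref{main}}

Replacing each item by 0 or 1 according to a threshold commutes with
comparators and keeps an input 2-sorted. So it suffices to consider 2-sorted
0-1 inputs; this is the Zero-One Principle \cite{k}. We add registers holding 0
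at all indices $\le0$ and registers holding 1 at all indices $>N$. The input
stays 2-sorted, and a standard comparator with an added end never changes
anything. We may therefore restore the comparators omitted in
Definition~\ref{defA}.

\subsection{Reduction to Analysis of Cells}

Initially all columns are sorted. For a sorted column $t$ let $-c_t$ be the
first row in which it has a 1. The \emph{value} of cell $j$ is the integer
$d_j=c_j-c_{j^*}$.

\begin{lemma}\label{reduce}
On a 2-sorted 0-1 input the columns remain sorted, and the following hold.
\begin{itemize}
\item[(i)] Initially $|d_j|\le2^k$ for all $j$, and $d_j+d_{j+1}\le0$ for all
$j<K$.
\item[(ii)] The operations act on the values by
\begin{align*}
\mov(i,j)&:\ (d_i,d_j)\mapsto(\min(d_i,d_j),\max(d_i,d_j)),\\
\dec(j,h)&:\ d_j\mapsto\min(d_j,2h-d_j),\\
\cyc&:\ d_1\mapsto\max(d_1,-2-d_1).
\end{align*}
\item[(iii)] If $-1\le d_1\le\ldots\le d_K\le0$, then the registers are sorted.
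\end{itemize}
\end{lemma}
\begin{proof}
(i) The first 1 of each column is in one of the rows $0,\ldots,N$, so
$|d_j|\le2^k$. Since the input is 2-sorted,
\begin{equation}\label{flat}
c_t\le c_{t'}\le c_t+1\qquad\text{for $t<t'$ of the same parity.}
\end{equation}
Hence $d_j+d_{j+1}=(c_j-c_{(j+1)^*})+(c_{j+1}-c_{j^*})\le0$.

(ii) After $S(t,t',h)$, column $t$ has a 1 in row $\rho$ exactly if
$\rho\ge-c_t$ and $\rho+h\ge-c_{t'}$. Column $t'$ has a 1 in row $\rho$ exactly
if $\rho-h\ge-c_t$ or $\rho\ge-c_{t'}$. So, as observed in \cite{p3}, both
columns stay sorted and
\[ (c_t,c_{t'})\mapsto(\min(c_t,c_{t'}+h),\ \max(c_t-h,c_{t'})). \]
This gives the rules for $\dec$ and $\cyc$. It also shows that these operations
preserve the \emph{sum} $c_j+c_{j^*}$ of their cell.

We claim that the sums of any two cells always differ by at most one. Each cell
has exactly one odd column. For odd $t<t'$ the difference of the two sums is
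$(c_{t'}-c_t)-(c_{t^*}-c_{t'^*})$, so the claim holds initially by
(\ref{flat}). Suppose that it holds before $\mov(i,j)$, and let
$\alpha=c_i-c_j$ and $\beta=c_{i^*}-c_{j^*}$. As $|\alpha+\beta|\le1$, these
integers are neither both positive nor both negative. If $d_i\le d_j$, then
$\alpha\le\beta$, so $\alpha\le0\le\beta$ and nothing changes. Otherwise
$\alpha\ge0\ge\beta$, and the operation exchanges the pair $(c_i,c_{i^*})$ with
the pair $(c_j,c_{j^*})$. This proves both the claim and the rule for $\mov$.

(iii) In this case the argument above shows that the steps, $\dec(K,0)$ and
$\cyc$ change no column. Together they contain all comparators $[i:i+1]$. \qed
\end{proof}

Two consequences of (ii) will be used below. All values stay in $[-2^k,2^k]$.
Moreover, the number of cells with an odd value never changes; we denote it
by~$P$. Our goal is the state in which the first $P$ cells have value $-1$ and
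the others have value~0.

\subsection{Analysis of Large Values}

By \emph{time $t$} we mean the end of pass $t$. To follow the computation we
put one token on each cell. Let $L=K-G$. At time 0 the first cell of block $i$
carries the \emph{backward token} $B_i$. The other cells carry, from left to
right, the \emph{forward tokens} $F_0,F_{-1},\ldots,F_{1-L}$.

In every step the two tokens change places, whatever the values are. The
operation $\cyc$ replaces $B_n$ by a new token $F_n$, and $\dec(K,0)$ replaces
$F_n$ by a new token $B_{n+K}$. Links and halvings do not move tokens. The
value of a token is the current value of its cell.

\begin{fact}\label{tokens}
The tokens move as follows.
\begin{itemize}
\item[(i)] After each stage of pass $t$, the only backward token of block $i$
is $B_{t+i}$, and the forward tokens are, from left to right,
$F_t,\ldots,F_{t-L+1}$. At time $t$ each backward token is in the first cell of
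its block.
\item[(ii)] Each step moves a forward token to the right and gives it the
larger value, and moves a backward token to the left and gives it the smaller
value. For $n\ge1$, the token $F_n$ meets $B_{n+j}$ in the step $\mov(j,j+1)$.
\item[(iii)] Links act only on backward tokens, and halvings only on forward
ones.
\item[(iv)] For $n\ge1$, the token $F_n$ undergoes all $k$ halvings in their
order. It advances by at least one cell per pass until it reaches cell $K$, and
$F_{n+1}$ repeats its moves one pass later.
\end{itemize}
\end{fact}
\begin{proof}
We use induction on the passes. Stage 1 takes the backward token of each block
$i>1$ to the last cell of block $i-1$. It also turns the token in cell 1 into a
forward one, and the token in cell $K$ into a backward one. In a block of $b$
cells, stages $2,\ldots,b$ then carry the backward token to the first cell. In
a linked block it is therefore there when the link acts. Tokens of the same
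kind never pass each other, which gives the indices in (i) and (ii). A backward
token leaves a cell of a plain block one stage after entering it. The forward
token that replaces it stays for all slots of that cell. Finally, every step
occurs in every pass. \qed
\end{proof}

\begin{lemma}\label{ranges}
From the end of the first stage on:
\begin{itemize}
\item[(i)] all backward tokens have values at most $0$;
\item[(ii)] for $n\ge1$, once $F_n$ has undergone $i$ halvings, its value is in
$[-1,2^{k-i}]$;
\item[(iii)] for $m>K$, the values of $B_m$ and $F_m$ are in $\{-1,0\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) After the first stage this follows from $d_j+d_{j+1}\le0$ and from the rule
$d\mapsto-|d|$ for $\dec(K,0)$. The same rule covers the backward tokens
created later. Steps do not increase the values of backward tokens, and links
only permute them.

(ii) The operation $\cyc$ creates $F_n$ with a value in $[-1,2^k]$. A step
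replaces this value by its maximum with a non-positive number. The operation
$\dec(j,h)$ maps $[-1,2h]$ into $[-1,h]$.

(iii) By (ii), $F_{m-K}$ ends with a value in $[-1,1]$, so $B_m$ is created
with a value in $\{-1,0\}$. This value can decrease only to the value of some
$F_n$ with $n>m-K$, in a step, or of some $B_{m'}$ with $m'>m$, in a link. By
(ii) and induction on the stages, those values are at least $-1$. This proves
the claim for $B_m$. The operations $\cyc$ and $\dec$ fix both $-1$ and $0$,
so (i) gives the claim for $F_m$. \qed
\end{proof}

Call a token \emph{old} if its index is at most $K$, and \emph{young}
otherwise. Put
\[ T=K+L=2K-G. \]
From time $K$ on, all backward tokens are young and all values are at least
$-1$. At a time $t\in[K,T]$ exactly $T-t$ old tokens are left. In particular,
from time $T$ on all values are in $\{-1,0\}$. It remains to see how soon they
are sorted.

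\subsection{Analysis of Small Values}

In this subsection we consider only the computation from time $K$ on. A cell or
a token of value $-1$ is a \emph{hole}, and one of value 0 is a \emph{zero}.
The \emph{pile} is the longest initial segment of cells that consists of holes.
It has at most $P$ cells. It never shrinks, because $-1$ is the least value
present and is fixed by $\cyc$ and $\dec$.

\begin{fact}\label{pile}
A young forward token that is a hole lies in the pile. In each stage at most
one young forward token changes from a hole to a zero, and none changes back.
\end{fact}
\begin{proof}
The token is created in cell 1, and afterwards its value changes only in steps,
where it cannot decrease. Suppose that it is a hole after $\mov(j,j+1)$. Then
both cells were holes before, and cell $j$ was in the pile by induction. So
cell $j+1$ is in the pile. If instead the token changes from a hole to a zero
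in this step, then $j$ was the last cell of the pile. \qed
\end{proof}

We show next that the links keep the backward tokens nearly sorted. They do not
act on these tokens in a convenient order, so we first prove a bound that holds
for any order. Let
\[ E=\lambda D,\qquad R=\lceil16(k/D)^2\ln k\rceil+8\lambda^2D,\qquad
   \sigma=2wR=O(\lambda^2k^{5/6}). \]
Consider a word over $\{-1,0\}$ of length at most $k$, with $H$ holes. A
\emph{round} is a sequence of comparators $[m:m+\gamma]$, $\gamma\in\Gamma$, in
which every such comparator that fits in the word occurs at least once. A
letter is \emph{far} if it is a hole at a position $>H+2E$ or a zero at a
position $\le H-2E$. Standard comparators never increase the number of far
letters.

\begin{lemma}\label{word}
After $R$ rounds no letter is far.
\end{lemma}
\begin{proof}
An \emph{inversion} is a zero together with a hole to its right. Let $W$ be the
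number of inversions, and $\inv(\Delta)$ the number of those at distance
$\Delta$. The number $W$ is the sum of the positions of the holes minus
$H(H+1)/2$. Hence each exchange lowers $W$ by at least $D$. Moreover, if $f$
letters are far, then
\begin{equation}\label{W}
W=\sum_{\text{holes }m>H}(m-H)+\sum_{\text{zeros }m\le H}(H-m)\le kf+4E^2 .
\end{equation}

Suppose that a round starts with $f\ge1$. A far hole forms inversions with at
least $E$ zeros at positions $\le H+E$. A far zero forms inversions with at
least $E$ holes at positions $>H-E$. So at least $Ef/2$ inversions have
distance greater than $E$, and $\inv(\Delta)\ge Ef/(2k)$ for some
$\Delta\in(E,k]$.

The binary expansion of $\Delta-E$ shows that $\Delta$ is a sum of exactly
$\lambda$ members of $\Gamma$. Looking at the intermediate position, we see
that $\inv(a+b)\le\inv(a)+\inv(b)$. Thus $\inv(\gamma)\ge Df/(2k)$ for some
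$\gamma\in\Gamma$. The inversions at distance $\gamma$ are pairwise disjoint,
and the round must change a letter in each of them. An exchange changes two
letters. So the round makes at least $Df/(4k)$ exchanges, and in particular at
least one.

As long as $W\ge8E^2$, (\ref{W}) gives $f\ge W/(2k)$, and a round multiplies
$W$ by at most $1-D^2/(8k^2)$. Initially $W\le k^2$, so $W<8E^2$ after
$\lceil16(k/D)^2\ln k\rceil$ rounds. From then on fewer than
$8E^2/D=8\lambda^2D$ rounds can start with $f\ge1$. \qed
\end{proof}

\begin{lemma}\label{lane}
Let $t\ge K$ and $a\ge t$. Suppose that at time $t$ exactly $H$ tokens $B_m$
with $m>a$ are holes.
\begin{itemize}
\item[(i)] If $a=t$, then at time $t+\sigma$ and after every later stage, each
existing token $B_m$ with $m\le t+H-2E$ is a hole.
\item[(ii)] Let $a\ge t+\sigma$. Suppose that in passes $t+1,\ldots,t+\sigma$
no $B_m$ with $m>a$ is created as a hole or becomes a hole in a step. Then at
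time $t+\sigma$ no $B_m$ with $m>a+H+2E$ is a hole.
\end{itemize}
\end{lemma}
\begin{proof}
Copy the values of $B_{a+1},\ldots,B_{t+G}$ at time $t$ into a word
$z_{a+1}\ldots z_{t+G}$, which may be empty. Whenever a link compares two of
these tokens, apply the corresponding comparator to $z$. In addition, after
every $2w$ passes apply to $z$ all comparators $[m:m+\gamma]$,
$\gamma\in\Gamma$, that fit in it and for which $B_m$ no longer exists.

In this way each group of $2w$ passes performs a round on $z$. Indeed, let
$a<m<m+\gamma\le t+G$, and suppose that $B_m$ still exists at the end of the
group. During the group it has visited $2w$ consecutive blocks
$i\in[1,G-\gamma]$, with $B_{m+\gamma}$ in block $i+\gamma$. By
Fact~\ref{links}(i), a link has compared the two tokens. Lemma~\ref{word} now
shows that $z$ has no far letter from time $t+\sigma$ on.

(i) It suffices to check that the value of each existing $B_m$, $m\le t+G$, is
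always at most $z_m$. A link between two such tokens preserves this, since
$\min$ and $\max$ are monotone. A step, or a link with a token of index greater
than $t+G$, cannot increase the value of $B_m$. An additional comparator cannot
decrease a letter whose token still exists.

(ii) No additional comparator is applied up to time $t+\sigma$, because $B_m$
disappears only in pass $m>a\ge t+\sigma$. The tokens with indices above
$\max(a,t+G)$ are created as zeros. They remain zeros up to that time, since a
link can pass a hole to a token only from a token of larger index. For
$a<m\le t+G$, the value of $B_m$ is always at least $z_m$. Indeed, links
between two such tokens preserve this. Steps do not change the value, by
assumption, and neither do links with tokens of index above $t+G$. Links with
tokens of index at most $a$ cannot decrease it. \qed
\end{proof}

The next lemma is the heart of the proof. A young forward token extends the
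pile for as long as it meets only holes. By Lemma~\ref{lane}(i), it can meet a
zero only when few holes are waiting outside the pile. At that moment almost
all of the odd values still missing from the pile are carried by old tokens.
These disappear at the rate of one per pass, and the pile can grow at least as
fast. Put
\[ Q=(p+2)(\sigma+1)+2E. \]

\begin{lemma}\label{almost}
At time $T$ the pile has at least $P-Q$ cells.
\end{lemma}
\begin{proof}
The forward tokens at time $T$ are $F_{K+1},\ldots,F_T$. Let $n$ be the largest
index of a zero among them, or let $n=K$ if there is none.

\emph{Case $n\le K+\sigma$.} By Fact~\ref{pile}, at most $\sigma$ forward
tokens are outside the pile. Each backward token has a forward token as its
right neighbour. So the pile has at least $K-2\sigma\ge P-Q$ cells.

\emph{Case $n>K+\sigma$.} Let $r\in[n,T]$ be the pass in which $F_n$ first has
value 0. Let $j=0$ if it is created as a zero. Otherwise let $\mov(j,j+1)$ be
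the step in which it becomes one. In both cases $B_{n+j}$ is a zero just before
that stage. Put $t=r-\sigma-1\ge K$. We count the $P$ odd values at time $t$.
\begin{itemize}
\item At most $T-t$ of them belong to old tokens.
\item If $H$ of them belong to backward tokens, then $n+j>t+H-2E$ by
Lemma~\ref{lane}(i). Hence $H\le n+j-t+2E$.
\item At most $\max(0,t-n+1)\le r-n$ belong to forward tokens of index at least
$n$.
\item The rest belong to holes $F_i$ with $K<i<n$. At time $r$ these tokens are
to the right of the zero $F_n$, and so they are outside the pile. By
Fact~\ref{pile}, they have all become zeros in passes $t+1,\ldots,r$, and there
are at most $p(\sigma+1)$ of them.
\end{itemize}
Adding up and using $r-t=\sigma+1$, we obtain
\[ P\le j+(T-r)+Q. \]
It remains to show that at time $T$ the pile has at least $j+T-r$ cells. If
$r=T$, then either $j=0$ or $F_n$ was a hole in cell $j$, and Fact~\ref{pile}
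applies. Let $r<T$. At time $r$ the token $F_n$ is in a cell with number at
least $j+1$. So at time $T-1$ it is in a cell with number at least $j+T-r$. At
time $T$ that cell carries $F_{n+1}$, which is a hole by the choice of $n$. By
Fact~\ref{pile}, the cell is in the pile. \qed
\end{proof}

\begin{lemma}\label{finish}
At time $T+\sigma+2Q+2E$ all holes are in the pile.
\end{lemma}
\begin{proof}
From time $T$ on all tokens are young, so a hole outside the pile must be a
backward token. Suppose that after time $T$ a backward token is created as a
hole, or becomes one in a step. Then it takes the cell of a forward token that
was a hole, and so it is in the pile. A backward token never leaves the pile,
because it moves only to the left.

Let $g$ be the number of blocks whose first cell is in the pile at time $T$. By
Lemma~\ref{almost}, the blocks with numbers above $g+Q$ contain only cells with
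numbers above $P$. They therefore never meet the pile. Put $a=T+\sigma+g+Q$. Up
to time $T+\sigma$, the tokens $B_m$ with $m>a$ stay in those blocks. Thus the
assumptions of Lemma~\ref{lane}(ii) hold for $t=T$, and $H\le Q$ by
Lemma~\ref{almost}. It follows that at time $T+\sigma$ no $B_m$ with
$m>M=a+Q+2E$ is a hole.

None of the tokens $B_m$, $m>M$, is ever again a hole outside the pile. By the
first paragraph, the first one to become such a hole would have to receive its
value through a link. The value would come from a token of larger index that
was already a hole outside the pile, which is impossible.

Finally, consider time $M-g=T+\sigma+2Q+2E$. Each existing $B_m$ with $m\le M$
is then in the first cell of one of the blocks $1,\ldots,g$, and hence in the
pile. \qed
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemmas~\ref{ranges} and~\ref{finish}, after $T+\sigma+2Q+2E$ passes the
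values form the sequence $(-1,\ldots,-1,0,\ldots,0)$. By
Lemma~\ref{reduce}(iii), the registers are then sorted. We have
\[ T=2K-G\le(2p-1)G,\qquad G=\frac{k}{p(p-2)}+O(\lambda k^{5/6}), \]
and $\sigma$, $Q$ and $E$ are all $O(\lambda^2k^{5/6})$. A pass has $p$ stages,
so the running time is at most $\frac{2p-1}{p-2}k+O(\lambda^2k^{5/6})$. \qed

\section{Proof of Theorem \ref{second}}

A sequence is \emph{bitonic} if one of its cyclic shifts is first
non-decreasing and then non-increasing. We use the following theorem of Batcher
\cite{b}. If $z_0,\ldots,z_{2n-1}$ is bitonic, then so are the sequences
$\min(z_i,z_{i+n})$ and $\max(z_i,z_{i+n})$, $0\le i<n$, and no item of the
first exceeds an item of the second. Consequently, a bitonic sequence of length
$2^\kappa$ is sorted by the \emph{bitonic stages}
$\{[u:u+2^{\kappa-j}]:u_j=0\}$, applied for $j=1,\ldots,\kappa$.

Let registers $2i$ and $2i+1$ initially hold $a_i$ and $b_i$, where both
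sequences are sorted. Put $x_i=\min(a_i,b_{n-1-i})$ and
$y_i=\max(a_i,b_{n-1-i})$. By Batcher's theorem, the sequence $x$ of \emph{low}
items and the sequence $y$ of \emph{high} items are bitonic, and no low item
exceeds a high one.

\begin{lemma}\label{start}
After the first three stages, register $(0,u)$ holds $x_u$ and register $(1,u)$
holds $y_{(u+n/2)\bmod n}$.
\end{lemma}
\begin{proof}
The map $\varphi$ is an involution that preserves the last bit. So each
comparator of $U_1$ joins two registers of the same parity, the one with the
larger number first, and it exchanges their contents. Moreover,
$\varphi(u')=\overline{\varphi(u)}$. The comparator $[(1,u):(0,u')]$ of $U_2$
therefore receives the initial contents of registers $\varphi(u)$ and
$N-1-\varphi(u)$.

These are $a_i$ and $b_{n-1-i}$ for $i=\rev(u)$. Indeed, if $u=v0$, then
register $\varphi(u)$ held $a_{\rev(v)}$, and $\rev(u)=0\,\rev(v)$. If $u=v1$,
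then it held $b_{\rev(\bar v)}$, and $n-1-\rev(\bar v)$ has the binary word
$1\,\rev(v)=\rev(u)$.

After $U_2$, register $(1,u)$ thus holds $x_{\rev(u)}$ and register $(0,u)$
holds $y_{\rev(u')}$. Note that $\rev(u')=(\rev(u)+n/2)\bmod n$. Each
comparator of $U_3$ now exchanges a high item with a low one, which gives the
claim. \qed
\end{proof}

\begin{lemma}\label{shuffle}
If the registers $(0,u)$ hold the low items and the registers $(1,u)$ hold the
high ones, then the stages $U_p,U_1,U_2,U_3$ move the content of each register
$(e,u)$ to $(e,\rot(u))$.
\end{lemma}
\begin{proof}
Every comparator of $U_p$ exchanges its items. Since $\rev\circ\rot$ is an
involution, the content of $(e,u)$ goes to $(1-e,\rev(\rot(u)))$. Now the
registers $(1,u)$ hold the low items, so $U_1$ and $U_2$ change nothing. Every
comparator of $U_3$ exchanges its items, and this takes the content of
$(1-e,\rev(\rot(u)))$ to $(e,\rot(u))$. \qed
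\end{proof}

By Lemma~\ref{start}, after three stages each half of the registers holds a
bitonic sequence. We claim that for $i=0,\ldots,\ell$, after $pi+3$ stages the
first $iq$ bitonic stages have been applied to both sequences, and position $u$
of sequence $e$ is stored in register $(e,\rot^i(u))$. Assume this for some
$i<\ell$. For $j\le q$, the $j$-th bit of $\rot^i(u)$ is $u_{iq+j}$. So
$U_4,\ldots,U_{p-1}$ perform the next $q$ bitonic stages, and
Lemma~\ref{shuffle} completes the induction step.

For $i=\ell$ both sequences are sorted, and $\rot^\ell$ is the identity. The
low items precede the high ones, so the output is sorted. Finally,
$p\ell+3=\frac{p}{p-4}(\log N-1)+3\le\frac{p}{p-4}\log N+2$. \qed

\section{Conclusions}

Two sorted sequences given in odd and even registers can be merged by a
3-periodic network of standard comparators in time $(5+o(1))\log N$, so the
constant 6 is not optimal. The best constant for period~3 remains unknown. For
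growing period, Theorem~\ref{second} approaches the optimal constant 1 on an
infinite set of sizes, but it relies on non-standard comparators. We do not
know whether networks of standard comparators with a constant period can have a
leading constant below~2.

\end{document}
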